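\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,float,algorithm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\FF}{\mathbb{F}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\pos}[1]{\left[#1\right]^+}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\share}{\mathrm{share}}
\newcommand{\astar}{\alpha_\ast}

\title{Greedy Reaches the $1.463$ Threshold for Metric Facility Location:\\ The Power of Staged Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buhai et al.\ recently showed that the Greedy algorithm for facility location gets a better Lagrangian guarantee when its linear bid is replaced by a more general function. We ask whether a change of bids can make Greedy \emph{optimal} for metric uncapacitated facility location. The approximation threshold of this problem is $\astar=1.463\ldots$ unless $\mathrm{P}=\mathrm{NP}$. It was attained in 2026, by algorithms that compute a fractional solution and then round it.

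We show that bids suffice. We give explicit piecewise-linear bids that depend only on a clock, on two distances, and on whether the client has paid before. With these bids, Greedy is an $\astar$-approximation for arbitrary opening costs. It is deterministic and uses $O(m^2n)$ arithmetic operations on $m$ facilities and $n$ clients, whereas the previous deterministic bound for this factor was $O((m+n)^4)$. It also meets the bifactor hardness curve $(\lambda,1+2e^{-\lambda})$ for all $\lambda\ge1.4585$. When each facility has its own seller, it yields a deterministic truthful procurement auction with factor $\astar$.
\end{abstract}

\section{Introduction}

In metric uncapacitated facility location (UFL) we are given $n$ clients $D$, $m$ facilities $\FF$ with opening costs $f_i\ge0$, and a metric $d$ on $D\cup\FF$. We want a set $\SS\subseteq\FF$ that minimizes
\[
 \cost(\SS)=\sum_{i\in\SS}f_i+\sum_{j\in D}d(j,\SS).
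\]
Let $\astar=1.46305\ldots$ solve $\alpha=1+2e^{-\alpha}$. No polynomial-time algorithm has a smaller constant approximation factor unless $\mathrm P=\mathrm{NP}$ (Guha and Khuller~\cite{GK}; see~\cite{Vygen} for this form of the assumption).

Progress toward $\astar$ has come mainly from two kinds of algorithm. The first is the Greedy algorithm of Jain, Mahdian, Markakis, Saberi and Vazirani~\cite{JMS,JMMSV}. Clients raise their bids, and a facility opens as soon as the bids on it cover its cost. Greedy has factor $1.61$, which Mahdian, Ye and Zhang~\cite{MYZ} lowered to $1.52$ by cost scaling and greedy augmentation.

The second kind rounds a linear program. Combining rounding with Greedy gave the factors $1.5$~\cite{BA} and $1.488$~\cite{Li}. In 2026, OpenAI's rounding for $k$-median~\cite{OAI} gave $\astar+\varepsilon$, as observed in~\cite{BGH}. Hajiaghayi, Mahdian and Mirrokni~\cite{HMM} then obtained $\astar-\Omega(1/\sqrt m)$, in expected time $O(m^2n)$ or deterministic time $O((m+n)^4)$. Their fast algorithms need no general LP solver, but they still compute a nearly optimal fractional solution and round it.

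Meanwhile, Buhai et al.~\cite{Bids} found unused freedom in Greedy itself. A client with budget $\alpha$ need not bid $\pos{\alpha-d}$ on a facility at distance $d$. The bid $\pos{\alpha-1.224\,d}$ improves the Lagrangian-multiplier-preserving (LMP) ratio from $2$ to $1.9499$. They also report the ratio $1.844$ for a more elaborate bid, and a barrier of $1.8$ for their analysis of any admissible bid. For UFL, scaling and augmentation turn the ratio $1.844$ into a factor of about $1.508$. Even $1.8$ would give only about $1.490$.

This leaves open whether bidding is inherently weaker than rounding. After all, a fractional solution tells each client which facilities matter to it, and a bidder has no such information. Is there a bidding rule under which Greedy reaches $\astar$? We show that there is.

\subsection{Our Contribution}

\begin{theorem}[See Theorem~\ref{thm:star} for the full version]\label{thm:main}
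Greedy with the bids of Algorithm~\ref{alg} and a suitable rational scaling parameter is a deterministic $\astar$-approximation for metric UFL. It uses $O(m^2n)$ arithmetic operations. Moreover, for every $\lambda\ge1.4585$ the parameter can be set so that
\[
 \cost(\SS)\le\lambda F+(1+2e^{-\lambda})\,C
\]
for every integral or fractional solution with opening cost $F$ and connection cost $C$.
\end{theorem}

The factor $\astar$ was already known, and the lower-order term in~\cite{HMM} is better than ours. What is new is that Greedy attains it, with no fractional solution and no randomness. This also improves the deterministic running time at this factor from $O((m+n)^4)$ to $O(m^2n)$. The curve $(\lambda,1+2e^{-\lambda})$ is best possible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$~\cite{JMS}.

Our bids leave the admissible class of~\cite{Bids} in two ways. They rise in three successive stages, and a client changes its rule after its first payment. They remain local, however: a client's bid does not refer to any opening cost or to any other client. One consequence is that the output is monotone in each opening cost.

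\begin{corollary}\label{cor:truthful}
Suppose that distances are public, that $m\ge2$, and that each facility belongs to a different seller who privately knows its opening cost. There is a deterministic polynomial-time truthful and individually rational auction whose solution costs at most $\astar$ times the optimum.
\end{corollary}

\begin{remark}
Our analysis needs $\lambda\ge1.4584\ldots$, so it gives no new LMP ratio and no new bound for $k$-median. We do not know whether bids can reach the point $(1,1+2/e)$.
\end{remark}

\subsection{Further Related Work}

\paragraph{Modified bids.}
Bids that discount distant facilities appear in~\cite{Bids} and, for $k$-means, in~\cite{CCG,ACC}. The $k$-means algorithms also distinguish directly from indirectly connected clients, as do Jain and Vazirani~\cite{JV}. Our bit of memory is in the same spirit. From~\cite{Bids} we take two further ideas: charging each client its actual payments, and tracking the distance from an optimal facility to the open set.

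\paragraph{Scaling and augmentation.}
Our third stage is the greedy augmentation of~\cite{GK,CG}, and our scaling parameter plays the same role as in~\cite{MYZ}. As in~\cite{HMM}, a small gain that depends on $m$ lets us avoid irrational parameters. Byrka and Aardal~\cite{BA} were the first to meet the bifactor hardness curve, by LP rounding and for $\lambda\ge1.678$.

\paragraph{Truthful procurement.}
Minooei and Swamy~\cite{MS} turn LMP algorithms into randomized mechanisms that are truthful in expectation. Their model also allows a seller to own several facilities.

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation and constants. Section~\ref{sec:alg} presents the bids. Section~\ref{sec:guarantee} derives our results from one inequality about the first two stages, which we prove in Section~\ref{sec:certificate}. An elementary estimate in two variables is deferred to Appendix~\ref{sec:deferred}.

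\section{Preliminaries}\label{sec:prelim}

We assume $m,n\ge1$ and write $\pos{x}=\max\{x,0\}$ and $d(\cdot,\emptyset)=\infty$. A \emph{fractional solution} satisfies $\sum_i x_{ij}=1$ and $0\le x_{ij}\le y_i$. Its opening cost is $F=\sum_if_iy_i$ and its connection cost is $C=\sum_{i,j}x_{ij}d(i,j)$.

\paragraph{Constants.}
The algorithm uses
\[
 g=0.9,\qquad w=g/2=0.45,\qquad c=2/3,\qquad
 K(r,d)=\max\{0,\ 0.56\,r-0.9\,d,\ 0.66\,r-1.2\,d\}.
\]
We call $K$ the \emph{cap}, and we set $K(\infty,d)=\infty$. Note that $K(r,d)\le c\pos{r-d}$. At $(r,d)=(3/2,1/2)$ both linear pieces take the value $\kappa=0.39$.

For the analysis, let $\sigma_1$ solve $\sigma e^\sigma=13/15$. Put $u_0=\kappa e^{-\sigma_1}$ and $\sigma_2=\ln(c/\kappa)$. Then
\begin{equation}\label{eq:const}
 g\sigma_1=2u_0,\qquad \sigma_1+\sigma_2+\ln(1/c)=\ln(1/u_0).
\end{equation}
To six decimal places,
\[
 \sigma_1=0.516868,\qquad\sigma_2=0.536143,\qquad u_0=0.232590,\qquad\ln(1/u_0)=1.458476.
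\]

\section{Greedy Algorithm with Staged Bids}\label{sec:alg}

A client is \emph{fresh} until it makes a positive payment, and \emph{settled} afterwards. A fresh client can get closer to the open set for free, when others pay for a facility on which it bids zero.

\begin{algorithm}[H]
\caption{Greedy with staged bids and scaling parameter $\delta\in(0,1]$}\label{alg}
Start with $\SS=\emptyset$ and all clients fresh. Run the three stages below, moving the clock of each stage continuously. A client at distance $r$ from $\SS$ places the following bid on a facility at distance $d$ from it.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Clock & Fresh client & Settled client\\
\midrule
Stage 1 & $t$ rises from $0$ to $\infty$ & $\min\{g\pos{t-d},\,K(r,d)\}$ & $w\pos{r-d}$\\
Stage 2 & $\theta$ falls from $\infty$ to $0$ & $\max\{K(r,d),\,c(r-d)-\theta\}$ & $w\pos{r-d}$\\
Stage 3 & $u$ rises from $0$ to $1$ & $u\pos{r-d}$ & $u\pos{r-d}$\\
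\bottomrule
\end{tabular}
\end{center}
The client's \emph{offer} is $\delta$ times its bid in Stages 1 and 2, and equals its bid in Stage 3.

Whenever the offers on an unopened facility $i$ sum to $f_i$, stop the clock and add $i$ to $\SS$. Every client pays its offer on $i$, and those who pay a positive amount become settled. Break ties by a fixed order of the facilities, and recompute the bids after every opening. Output $\SS$.
\end{algorithm}

Stage 1 opens at least one facility, because bids are unbounded while $\SS=\emptyset$. Once $\SS\neq\emptyset$, a fresh client bids exactly $K(r,d)$ whenever $t$ or $\theta$ exceeds the largest distance in the instance. The infinite clock ranges are therefore harmless, and Stage 2 starts with the bids with which Stage 1 ends.

\subsection{Motivation for the Bids}

This subsection is informal and is not used in the proofs. Take $\delta=1$. In the instances of Guha and Khuller, after rescaling, the clients of an optimal facility are at distance $d=1/2$ from it and have a fallback at distance $r=3/2$. The bid of such a client rises to $\kappa$ in Stage 1, to $c$ in Stage 2, and to $1$ in Stage 3. The usual analysis of greedy covering averages the bids $u\in[u_0,1]$ with density $du/u$. It yields the optimal pair $(\ln(1/u_0),\,1+2u_0)$.

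The difficulty is that the same average must work for clients at every other distance $d$. There is no slack at $d=1/2$, so the derivatives in $d$ must match. Moving a client away from the facility lowers its Stage 1 bid at rate $g$, over a range of measure $\sigma_1$. The identity $g\sigma_1=2u_0$ says that this loss equals the extra allowance the client receives.

The cap stops a client from overpaying for a very close facility before it has bid enough on its optimal one. The discount $\theta$ makes small improvements free. Finally, a client with $d<1/2$ may pay for a facility that is only slightly worse than its optimal one. Its settled bid recovers the difference, and $w=g/2$ is the weight at which this account balances.

\subsection{Properties of the Bids}

A \emph{moment} is a state of the execution: a stage, a clock value, the set $\SS$, and the set of settled clients. Moments are ordered chronologically. A clock value at which $k$ facilities open has $k+1$ moments. Every bid in Stages 1 and 2 is at most $c\pos{r-d}$, and in all stages the bids on open facilities are zero.

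\begin{lemma}[No overbidding]\label{lem:nob}
At every moment, the offers on each facility $i$ sum to at most $f_i$.
\end{lemma}
\begin{proof}
Bids are zero at the start of Stages 1 and 3, do not jump between Stages 1 and 2, and are continuous in the clock. So it suffices to show that an opening increases no bid. All the formulas are nondecreasing in $r$, which handles every client whose rule does not change.

Suppose a client becomes settled in Stage 1 or 2 by paying for a facility at distance $r'$. Its fresh bid was positive at distance $r'$. Wherever a fresh bid is positive, it decreases with the distance at rate at least $c$. Hence its fresh bid at any distance $d<r'$ was at least $c(r'-d)\ge w(r'-d)$.
\end{proof}

\begin{lemma}[Running time]\label{lem:time}
Algorithm~\ref{alg} can be run with $O(m^2n)$ arithmetic operations. For rational input and rational $\delta$, all numbers have polynomial length.
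\end{lemma}
\begin{proof}
There are at most $m$ openings and three stages. Between openings, the total offer on a facility is a sum of $n$ monotone functions of the clock, each with $O(1)$ linear pieces. We find the first clock value at which it reaches $f_i$ in $O(n)$ operations: evaluate the sum at the median of the remaining breakpoints, discard half of them, merge the pieces that have become linear, and repeat. So the next opening is found in $O(mn)$ operations. Each event time solves a linear equation whose coefficients are sums of input numbers multiplied by the parameters.
\end{proof}

\paragraph{Cost of the algorithm.}
Let $\cost_j$ be the total payment of client $j$ plus its final distance to $\SS$. Every open facility is paid for exactly, so $\cost(\SS)=\sum_j\cost_j$.

\section{Approximation Guarantees}\label{sec:guarantee}

As usual in dual fitting, we bound the cost of every \emph{star}, that is, of a facility together with a set of clients.

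\begin{theorem}\label{thm:star}
Run Algorithm~\ref{alg} with $\delta\in(0,1]$, and let $\lambda=\ln(1/(\delta u_0))$. For every facility $i^\star$ and every $D'\subseteq D$,
\[
 \sum_{j\in D'}\cost_j\le\Bigl(\lambda-\frac1{15m}\Bigr)f_{i^\star}+(1+2e^{-\lambda})\sum_{j\in D'}d(i^\star,j).
\]
\end{theorem}

Fix $i^\star$ and write $f=f_{i^\star}$ and $d_j=d(i^\star,j)$. Let $P_j$ be the sum of the bids of $j$ on the facilities opened in Stages 1 and 2, each taken when that facility opens. Thus $j$ pays $\delta P_j$ in these stages. Let $\bar r_j$ be its distance to $\SS$ at the end of Stage 2, and define
\[
 \Psi_j=P_j+\min\{\bar r_j,d_j\}+c\pos{\bar r_j-d_j}.
\]
The main work is the following inequality, proved in Section~\ref{sec:certificate}.

\begin{proposition}\label{prop:main}
For every $D'\subseteq D$,
\[
 \sum_{j\in D'}\Psi_j\le(\sigma_1+\sigma_2)\frac f\delta+(1+2u_0)\sum_{j\in D'}d_j.
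\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Let $r_j(u)\le\bar r_j$ be the distance from $j$ to $\SS$ at clock $u$ of Stage 3. A decrease of this distance at clock $u$ costs $u$ per unit. So the Stage 3 payments of $j$ and its final distance add up to $\int_0^1r_j(u)\,du$. Splitting this integral at $u=\delta c$ gives
\begin{align*}
 \cost_j&\le\delta P_j+\delta c\,\bar r_j+(1-\delta c)\min\{\bar r_j,d_j\}+\int_{\delta c}^1\pos{r_j(u)-d_j}du\\
 &\le\delta\Psi_j+(1-\delta)d_j+\int_{\delta c}^1\pos{r_j(u)-d_j}du.
\end{align*}

Let $G(u)=\sum_{j\in D'}\pos{r_j(u)-d_j}$. By Lemma~\ref{lem:nob} we have $uG(u)\le f$, so $\int_{\delta c}^cG\le f\ln(1/\delta)$. Stage 3 has at most $m-1$ openings, so $[c,1]$ splits into at most $m$ intervals on whose interiors $G$ is constant. An interval with endpoints $u'<u''$ contributes at most $f(1-u'/u'')$. By the inequality of arithmetic and geometric means, with $L=\ln(1/c)$,
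\[
 \int_c^1G\le fm(1-e^{-L/m})\le f\Bigl(L-\frac{L^2}{2m}+\frac{L^3}{6m^2}\Bigr)\le f\Bigl(L-\frac1{15m}\Bigr).
\]

Now sum over $D'$ and apply Proposition~\ref{prop:main}. By~\eqref{eq:const}, the coefficient of $f$ is at most $\lambda-1/(15m)$. The coefficient of $\sum_jd_j$ is $1+2\delta u_0=1+2e^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda\ge1.4585>\ln(1/u_0)$ and $\rho=1+2e^{-\lambda}$. Choose a rational $\delta\le1$ with $\lambda\le\ln(1/(\delta u_0))\le\lambda+1/(15m)$. For fixed $\lambda$, it needs only $O(\log(m+1))$ bits. Theorem~\ref{thm:star} gives $\sum_j\pos{\cost_j-\rho\,d(i,j)}\le\lambda f_i$ for every facility $i$. Hence, for every fractional solution,
\[
 \cost(\SS)=\sum_{i,j}x_{ij}\cost_j\le\rho C+\sum_iy_i\sum_j\pos{\cost_j-\rho\,d(i,j)}\le\rho C+\lambda F.
\]
For $\lambda=\astar$ we have $\rho=\astar$. Lemma~\ref{lem:time} gives the running time.
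\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:truthful}]
Fix all reported costs except that of $i$, and consider the execution in which $i$ is never allowed to open. Whatever $i$ reports, the actual execution agrees with this one until $i$ opens. Suppose $i$ opens with report $f_i$. Then the offers on $i$ reach $f_i$ at some moment of this execution. By Lemma~\ref{lem:nob}, $i$ must also open with any smaller report.

The selection rule is therefore monotone. Paying every selected seller its threshold report makes a monotone rule truthful and individually rational~\cite{AT}. Here the threshold is the largest total offer on $i$ in the execution without $i$. It is finite because $m\ge2$, and one more run computes it.
\end{proof}

\section{Upper Bound on the Cost of a Star}\label{sec:certificate}

We prove Proposition~\ref{prop:main} by averaging the no-overbidding constraint of $i^\star$ over a set of moments of total measure $\sigma_1+\sigma_2$. The moments depend on the execution only through the distance from $i^\star$ to the open set. Once they are chosen, we can treat each client separately.

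\subsection{Constructing a Dual Certificate}

Let $h=d(i^\star,\SS)$, which never increases. Let $h(t)$ be its value after all openings at clock $t$ of Stage 1, and put
\[
 T=\min\{t\ge0: h(t)\le\tfrac{15}{14}\,t\}.
\]
The minimum exists because $h(t)$ is right-continuous and eventually finite.

If $T=0$, then every client is within distance $d_j$ of $\SS$ before it pays anything. Each later increase of $P_j$ is at most the accompanying decrease in distance. So $\Psi_j\le d_j$ and the proposition holds.

Otherwise we rescale all distances and costs, which only rescales the execution, so that $T=14/15$. Then
\begin{equation}\label{eq:h}
 h\ge1\ \text{ while } t<T,\qquad\qquad h\le1\ \text{ after the openings at }t=T.
\end{equation}
The first claim holds because $h(t)\ge h(t')>15t'/14$ whenever $t\le t'<T$.

Define the nonincreasing function
\[
 A(h)=\frac{w\pos{1-h}}{\kappa+w\pos{1-h}},\qquad\text{so that}\quad 0\le A(h)\le\frac{15}{28}<\sigma_2.
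\]
The certificate consists of two families of moments.
\begin{itemize}
\item \emph{The window.} For $u\in[u_0,\kappa)$, let $\pi_1(u)$ be the first moment of Stage 1 with $t=1/2+u/g$. We give these moments the measure $du/u$, of total $\sigma_1$.
\item \emph{The reserve.} For $v\in[0,\sigma_2]$ put $\theta_v=c-\kappa e^v$. For $v<\sigma_2$, let $\pi_2(v)$ be the earlier of two moments: the first moment of Stage 2 with $\theta=\theta_v$, and the moment just before the first opening that makes $A(h)>v$, if there is one. We give these moments the measure $dv$, of total $\sigma_2$.
\end{itemize}
Thus the reserve is scheduled for Stage 2, but part of it is spent early when a facility is about to open near $i^\star$. Since $T=1/2+\kappa/g$, every window moment has $t<T$. By~\eqref{eq:h}, every reserve moment has $t\ge T$ or lies in Stage 2. The map $\pi_2$ is nondecreasing.

Let $b_j(\pi)$ be the bid of $j$ on $i^\star$ at moment $\pi$, and put
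\[
 \share_j=\int_{u_0}^\kappa b_j(\pi_1(u))\,\frac{du}u+\int_0^{\sigma_2}b_j(\pi_2(v))\,dv.
\]
Shares are nonnegative, and by Lemma~\ref{lem:nob} they sum to at most $(\sigma_1+\sigma_2)f/\delta$. So Proposition~\ref{prop:main} follows from the next lemma.

\begin{lemma}[Feasibility]\label{lem:feasible}
Every client satisfies $\net_j:=\Psi_j-\share_j\le(1+2u_0)\,d_j$.
\end{lemma}

For the rest of the paper we fix a client, drop the index $j$, and put $\xi=1/2-d$. At moment $\pi_1(u)$ we have $g(t-d)=u+g\xi$, and at $t=T$ we have $g(t-d)=\kappa+g\xi$. By~\eqref{eq:const},
\begin{equation}\label{eq:window}
 \int_{u_0}^\kappa(u+g\xi)\,\frac{du}u=\kappa-u_0+2u_0\xi=\kappa-2u_0d.
\end{equation}

\subsection{Settled Clients and Waiting Clients}

Suppose the client pays in Stage 1 or 2, and consider the opening at which it first does so. Let $P^\circ>0$ be its bid on that facility. Let $r>r'$ be its distances to $\SS$ just before and just after the opening, and let $h'$ be the value of $h$ just after it. Put
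\[
 z=\pos{r'-d},\qquad\xi'=\tfrac12\pos{1-h'},\qquad a'=A(h').
\]
The triangle inequality $r'\ge h'-d$ and the definition of $A$ give
\begin{equation}\label{eq:tri}
 r'-d\ge2(\xi-\xi'),\qquad\kappa a'=(1-a')g\xi'.
\end{equation}
Let $\sigma$ and $s$ be the measures of the window and reserve moments that precede this opening. If the opening has $t<T$, then $s=0$. Otherwise $\sigma=\sigma_1$, and $s\ge a'$ by the definition of the reserve.

Let $E$ be the part of the client's share that comes from these earlier moments. We define $R$ by
\[
 \net=P^\circ+R-E,
\]
so $R$ accounts for everything that happens after the client is settled.

\begin{lemma}[Settled clients]\label{lem:settled}
If the first payment has $t<T$, then
\[
 R\le\min\{r',d\}+wz-g(\sigma_1-\sigma)\pos{\xi}.
\]
Otherwise $R\le\min\{r',d\}+\omega z$ for a number $\omega\le\min\{w(1+s),\ c-0.27(\sigma_2-s)\}$.
\end{lemma}
\begin{proof}
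We write $R$ as an integral over levels $\ell\in(0,r')$. A level above $\bar r$ contributes $w$ to the later payments. A level below $\bar r$ contributes $1$ if $\ell<d$ and $c$ if $\ell>d$. In addition, a level $\ell>d$ contributes $w$ to the bid on $i^\star$ for as long as the client's distance to $\SS$ exceeds $\ell$. The levels below $d$ contribute at most $\min\{r',d\}$ in total. We will use that $c\le w(1+\sigma_2)$.

Consider the first case. A level in $(d,\bar r)$ has net contribution
\[
 c-w(\sigma_1-\sigma+\sigma_2)\le w-w(\sigma_1-\sigma).
\]
Any other level above $d$ has net contribution at most $w$. By~\eqref{eq:h}, the client stays at distance at least $1-d$ throughout the window. Hence every level in $(d,1-d)$ has net contribution at most $w-w(\sigma_1-\sigma)$. These levels have total length $2\pos\xi$, and $2w=g$.

In the second case, every level above $d$ has net contribution at most $\omega=\max\{w,\,c-w(\sigma_2-s)\}$. The two bounds on $\omega$ follow from $c\le w(1+\sigma_2)$ and from $0.27\le w\le c-0.27\sigma_2$.
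\end{proof}

The next lemma says that a client that stays fresh, at distance at least $d+y$ from $\SS$, collects a large share. It is a statement about real numbers only, and we prove it in Appendix~\ref{sec:deferred}.

\begin{lemma}[Waiting clients]\label{lem:wait}
Let $0<y\le1$, $d\ge0$ and $\xi=1/2-d$. Put $K=K(y+d,d)$ and $\tilde K=K(\max\{y+d,1-d\},d)$, and define
\[
 W=\int_{u_0}^\kappa\min\{\pos{u+g\xi},\tilde K\}\,\frac{du}u,\qquad
 \psi(v)=\begin{cases}\min\{\pos{\kappa+g\xi},K\}&\text{if }v<A(y),\\ \max\{K,\ cy-\theta_v\}&\text{if }v\ge A(y).\end{cases}
\]
Then $cy\le2u_0d+W+\int_0^{\sigma_2}\psi(v)\,dv$.
\end{lemma}

\subsection{Feasibility of the Certificate}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
We distinguish four cases according to the client's first payment.

\paragraph{Case 1: the first payment has $t<T$.}
Let $b$ be the client's bid on $i^\star$ just before the payment. Then $b\le\pos{u_0e^\sigma+g\xi}$. The client's cap was at least $b$ at all earlier moments, so
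\[
 E\ge\int_{u_0}^{u_0e^\sigma}\min\{\pos{u+g\xi},b\}\,\frac{du}u.
\]
Since $\sigma<1$, the difference between $b$ and this integral is increasing in $b$. Evaluating it at the upper bound on $b$ gives
\[
 b-E\le u_0+g(1-\sigma)\pos\xi.
\]
As a function of the distance to the facility, the fresh bid is $1.2$-Lipschitz and has slope at most $-g$ wherever it is positive. Hence
\begin{equation}\label{eq:slope}
 P^\circ\le b-gz\quad\text{if }r'\ge d,\qquad\qquad P^\circ+r'\le b+d+\tfrac15(d-r')\quad\text{if }r'<d.
\end{equation}

Here $\xi'=0$ by~\eqref{eq:h}. If $\xi\ge0$, then $r'\ge d$ and $z\ge2\xi$ by~\eqref{eq:tri}. Lemma~\ref{lem:settled} now gives
\[
 \net\le d+(b-E)-wz-g(\sigma_1-\sigma)\xi\le d+u_0-g\sigma_1\xi=d+2u_0d.
\]
If $\xi<0$, then $d-r'\le2d-1$. Both alternatives in~\eqref{eq:slope} give
\[
 \net\le d+u_0+\tfrac15(2d-1)\le d+2u_0d,
\]
because $u_0>1/5$.

\paragraph{Case 2: the first payment is in Stage 1 with $t\ge T$, or in Stage 2 with $P^\circ=K(r,r')$.}
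If $t=T$, let $b=\min\{K(r,d),\pos{\kappa+g\xi}\}$. Otherwise let $b=K(r,d)$. In the latter situation $r\le1+d$ by~\eqref{eq:h}, so
\begin{equation}\label{eq:cap}
 K(r,d)\le\kappa+0.54\pos\xi.
\end{equation}
In both situations~\eqref{eq:slope} holds and $b\le\kappa+g\pos\xi$.

For any $0\le k\le K(r,d)$ we have
\[
 E\ge\Phi(k):=\int_{u_0}^\kappa\min\{\pos{u+g\xi},k\}\,\frac{du}u+s\min\{\pos{\kappa+g\xi},k\}.
\]
The function $k-\Phi(k)$ is convex and vanishes at $0$. So, by~\eqref{eq:window}, whenever $0\le k\le K(r,d)$ and $\bar k\ge\max\{k,\kappa+g\xi\}$,
\begin{equation}\label{eq:convex}
 k-E\le\pos{2u_0d+\bar k-\kappa-s\pos{\kappa+g\xi}}.
\end{equation}

\emph{Case 2.1: $r'\ge d$.}
By~\eqref{eq:slope} and Lemma~\ref{lem:settled},
\[
 \net\le d+(b-E)-w(1-s)z.
\]
Apply~\eqref{eq:convex} with $k=b$ and $\bar k=\kappa+g\pos\xi$. If $\xi\le0$, this gives $b-E\le2u_0d$. If $\xi>0$, note that $s\ge a'$ and~\eqref{eq:tri} imply $\kappa s\ge(1-s)g\xi'$. Hence
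\[
 b-E\le2u_0d+(1-s)g\pos{\xi-\xi'}\le2u_0d+w(1-s)z.
\]
Either way, $\net\le d+2u_0d$.

\emph{Case 2.2: $r'<d$ and $\xi\ge0$.}
Put $X=(d-r')/5$. By~\eqref{eq:slope}, Lemma~\ref{lem:settled} and~\eqref{eq:tri},
\begin{equation}\label{eq:X}
 \net\le d+X+b-E,\qquad 0<X\le\min\{0.4(\xi'-\xi),\ d/5\}.
\end{equation}
We have $X\le2u_0d$ and $s\ge a'$. So, by~\eqref{eq:convex}, it suffices to find $\bar k\ge\max\{b,\kappa+g\xi\}$ with
\begin{equation}\label{eq:goal}
 X\le\kappa-\bar k+a'\pos{\kappa+g\xi}.
\end{equation}
Take $\bar k=\kappa+g\xi$. By~\eqref{eq:tri}, the right-hand side equals $(1-a')g(\xi'-\xi)$. This is at least $X$, because $(1-a')g\ge\frac{13}{28}\cdot0.9>0.4$.

\emph{Case 2.3: $r'<d$ and $\xi<0$.}
Put $\zeta=-\xi$. Suppose first that the payment comes after $t=T$ and that $K(r,r')=0.56r-0.9r'$. Then $P^\circ+r'\le b+d$, and~\eqref{eq:convex} with $\bar k=\kappa$ finishes the proof.

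If the payment comes after $t=T$ and $K(r,r')=0.66r-1.2r'$, we redefine $b=\pos{0.66r-1.2d}\le K(r,d)$. If it has $t=T$, we keep $b$. In both situations~\eqref{eq:X} holds and $b\le\pos{\kappa-0.54\zeta}$. We are done if $b=0$. Otherwise take $\bar k=\kappa-0.54\zeta$. Then~\eqref{eq:goal} follows once we show that
\[
 \min\{0.4(\xi'+\zeta),\ 0.1+0.2\zeta\}\le0.54\zeta+a'\pos{0.39-0.9\zeta}.
\]
If $\zeta\ge0.3$ or $a'\ge0.26$, the right-hand side is at least $0.1+0.2\zeta$. Otherwise~\eqref{eq:tri} gives $0.4\xi'\le0.24a'$, and it remains to check that
\[
 a'(0.15-0.9\zeta)+0.14\zeta\ge0.
\]
This expression is affine in $a'$. For $\zeta\le0.3$ it is nonnegative at both $a'=0$ and $a'=0.26$.

\paragraph{Case 3: the client does not pay in Stages 1 and 2.}
Put $y=\bar r-d$. If $y\le0$, then $\net\le d$. Otherwise $h\ge y$ throughout both stages by the triangle inequality, and so $y\le1$ by~\eqref{eq:h}. We use the notation of Lemma~\ref{lem:wait}.

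During the window the client's distance to $\SS$ is at least $\max\{y+d,1-d\}$. So the window contributes at least $W$ to its share. At every reserve moment its bid is at least $\min\{\pos{\kappa+g\xi},K\}$. For $v\ge A(y)$, no opening in the first two stages makes $A(h)>v$, so $\pi_2(v)$ lies in Stage 2 and has $\theta=\theta_v$. Hence its bid at $\pi_2(v)$ is at least $\psi(v)$ for every $v$. Since $\Psi=d+cy$, Lemma~\ref{lem:wait} gives $\net\le d+2u_0d$.

\paragraph{Case 4: the first payment is in Stage 2 with $P^\circ=c(r-r')-\theta$.}
Put $y=r-d\le1$. If $y\le0$, then $\net\le P^\circ+r'\le r\le d$. Otherwise we again use the notation of Lemma~\ref{lem:wait}. By Lemma~\ref{lem:settled},
\begin{equation}\label{eq:case4}
 P^\circ+R\le d+cy-\theta-0.27(\sigma_2-s)z.
\end{equation}
Define $\nu$ by $\theta_\nu=\theta$ if $\theta\le\theta_0$, and let $\nu=0$ otherwise. Then $\nu\le s$ and $\theta\ge\int_\nu^{\sigma_2}\kappa e^v\,dv$. Write $b(v)$ for the client's bid on $i^\star$ at $\pi_2(v)$. Since $y\le1$, we have $\psi(v)\le\max\{K,\kappa e^v\}$. We bound $\psi$ on three ranges.
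\begin{itemize}
\item For $v<\nu$, the clock reaches $\theta_v$ before the payment. The argument of Case 3 gives $\psi(v)\le b(v)$.
\item For $\nu\le v<s$, the client is still fresh at $\pi_2(v)$. By~\eqref{eq:cap}, we have $b(v)\ge K$ if $\xi\ge0$, and $K\le\kappa$ if $\xi<0$. So $\psi(v)\le b(v)+\kappa e^v$.
\item For $v\ge s$, we have $v\ge a'$, and~\eqref{eq:tri} gives
\[
 \kappa(e^v-1)\ge\kappa a'\Bigl(1+\frac{a'}2+\frac{a'^2}6\Bigr)=g\xi'\Bigl(1-\frac{a'}2-\frac{a'^2}3-\frac{a'^3}6\Bigr)\ge0.54\,\xi'.
\]
Indeed, the last bracket exceeds $0.61$ for $a'\le15/28$. With~\eqref{eq:cap} and~\eqref{eq:tri}, this yields
\[
 \psi(v)\le\kappa e^v+0.54\pos{\xi-\xi'}\le\kappa e^v+0.27z.
\]
\end{itemize}
As in Case 3, the window contributes at least $W$ to $E$. Integrating the three bounds therefore gives
\[
 W+\int_0^{\sigma_2}\psi(v)\,dv\le E+\theta+0.27(\sigma_2-s)z.
\]
Together with Lemma~\ref{lem:wait} and~\eqref{eq:case4}, this shows that $\net\le d+2u_0d$.
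\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACC} A.~Anand, M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee, A.~Sharma, and E.~van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.
\bibitem{AT} A.~Archer and \'E.~Tardos. Truthful mechanisms for one-parameter agents. In \emph{FOCS}, 2001.
\bibitem{Bids} R.-D.~Buhai, V.~Cohen-Addad, H.~Fleischmann, A.~Gupta, A.~Jub\'es Monforte, M.~R.~Pittu, M.~Stouras, O.~Svensson, and L.~Vogl. A better-than-2 approximation for $k$-median. Part I: The power of general bids. arXiv:2610.18144, 2026.
\bibitem{BA} J.~Byrka and K.~Aardal. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. \emph{SIAM J. Comput.}, 39(6), 2010.
\bibitem{BGH} J.~Byrka, Y.~Guo, Y.~S.~Hu, S.~Li, Y.~Shin, P.~Vajanopath, C.~Wan, and Z.~Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.
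\bibitem{CCG} M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee, and E.~van Wijland. An improved greedy approximation for (metric) $k$-means. arXiv:2605.29165, 2026.
\bibitem{CG} M.~Charikar and S.~Guha. Improved combinatorial algorithms for facility location problems. \emph{SIAM J. Comput.}, 34(4), 2005.
\bibitem{GK} S.~Guha and S.~Khuller. Greedy strikes back: Improved facility location algorithms. \emph{J. Algorithms}, 31(1), 1999.
\bibitem{HMM} M.~Hajiaghayi, M.~Mahdian, and V.~Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.
\bibitem{JMMSV} K.~Jain, M.~Mahdian, E.~Markakis, A.~Saberi, and V.~V.~Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. \emph{J. ACM}, 50(6), 2003.
\bibitem{JMS} K.~Jain, M.~Mahdian, and A.~Saberi. A new greedy approach for facility location problems. In \emph{STOC}, 2002.
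\bibitem{JV} K.~Jain and V.~V.~Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 48(2), 2001.
\bibitem{Li} S.~Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. \emph{Inf. Comput.}, 222, 2013.
\bibitem{MYZ} M.~Mahdian, Y.~Ye, and J.~Zhang. Approximation algorithms for metric facility location problems. \emph{SIAM J. Comput.}, 36(2), 2006.
\bibitem{MS} H.~Minooei and C.~Swamy. Truthful mechanism design for multidimensional covering problems. arXiv:1211.3201, 2012.
\bibitem{OAI} OpenAI. The approximation threshold for metric $k$-median. Preprint, \url{https://github.com/openai/math}, 2026.
\bibitem{Vygen} J.~Vygen. Approximation algorithms for facility location problems. Lecture notes, University of Bonn, 2005.
\end{thebibliography}

\appendix
\section{Deferred Proof for Waiting Clients}\label{sec:deferred}

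\begin{proof}[Proof of Lemma~\ref{lem:wait}]
Put $\eta=1-y$ and $a=A(y)$. Then
\begin{equation}\label{eq:a}
 \kappa a=(1-a)w\eta,\qquad a\le1.154\,\eta,\qquad A(2/5)<0.41,\qquad A(1/2)<0.37.
\end{equation}
We also use that $e^q-1-q\le0.58q^2$ for $0\le q\le0.41$. This holds because the ratio of the left-hand side to $q^2$ is increasing and $e^{0.41}=1.506817\ldots$

Let $q\in[a,\sigma_2]$. For $v<q$ we have $\psi(v)\ge\min\{\pos{\kappa+g\xi},K\}$. For $v\ge q$ we have $\psi(v)\ge\kappa e^v-c\eta$. It therefore suffices to find one such $q$ with
\begin{equation}\label{eq:star}
 2u_0d+W+q\min\{\pos{\kappa+g\xi},K\}\ \ge\ H_q:=\kappa e^q-c\eta(1-\sigma_2+q).
\end{equation}
Note that $K=\max\{0,\ 0.56y-0.34d,\ 0.66y-0.54d\}$ and $\tilde K\ge K$.

\paragraph{Case 1: $y\le1/2$.}
Take $q=\sigma_2$ if $y\le2/5$, and $q=0.41$ otherwise. In both situations $H_q<0.3$. So~\eqref{eq:star} holds for $d\ge0.7$ by its first term alone.

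Let $d\le0.7$ and put $\tilde y=\max\{y,1-2d\}$. The quantity $0.56\tilde y-0.34d$ is at most $\tilde K$. For either value of $\tilde y$, it is also at most $0.68-0.9d<u_0+g\xi$. Hence the left-hand side of~\eqref{eq:star} is at least
\[
 2u_0d+\sigma_1(0.56\tilde y-0.34d)+q(0.56y-0.34d).
\]
This function of $d$ decreases up to $d=\eta/2$, since $2u_0<1.12\sigma_1$. It increases afterwards, since $2u_0>0.34(\sigma_1+\sigma_2)$. So it suffices to show that
\[
 u_0\eta+(\sigma_1+q)(0.56y-0.17\eta)-H_q\ge0.
\]
For fixed $q$ this expression is affine in $y$, and it is positive at the endpoints of both ranges:
\begin{center}
\begin{tabular}{lcccc}
\toprule
$(y,q)$ & $(0,\sigma_2)$ & $(2/5,\sigma_2)$ & $(2/5,\,0.41)$ & $(1/2,\,0.41)$\\
\midrule
value exceeds & $0.053$ & $0.0013$ & $0.014$ & $0.0006$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Case 2: $y\ge1/2$ and $d\le y/2$.}
Put $x=y/2-d\ge0$, so that $K=\kappa y+0.54x$. Define
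\[
 p=\kappa+g\xi-K=0.84\eta+0.36x,\qquad \Delta=(c-\kappa)\eta+0.54x,\qquad
 \ell(p)=\int_{u_0}^\kappa\pos{u-\kappa+p}\frac{du}u.
\]
By~\eqref{eq:window}, the left-hand side of~\eqref{eq:star} is at least $\kappa-\ell(p)+qK$. Subtracting $H_q$ leaves
\[
 M(q)=c(1-\sigma_2)\eta+q\Delta-\kappa(e^q-1-q)-\ell(p),
\]
and we need $M(q)\ge0$. Let $p_0=\kappa-u_0=0.15740\ldots$

If $p\ge p_0$, then $\ell(p)=p_0+\sigma_1(p-\kappa)$. We take $q=0.41$. Substituting the constants and using $\eta\le1/2$ gives
\[
 M(0.41)\ge0.0064-0.0116\,\eta+0.035\,x>0.
\]

If $p\le p_0$, then
\[
 \ell(p)=p^2\int_0^1\frac{1-v}{\kappa-pv}\,dv\le p^2\,\frac{\ell(p_0)}{p_0^2}\le1.51\,p^2.
\]
We take $q=1.4p$, which lies in $[a,0.41]$ by~\eqref{eq:a}. Then $\kappa(e^q-1-q)\le0.45p^2$. Also $c(1-\sigma_2)>0.309>1.96\,p$. Therefore
\[
 M(q)\ge p\,(1.96\eta+1.4\Delta-1.96p)\ge0,
\]
because the coefficients of $\eta$ and $x$ in the bracket are both positive.

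\paragraph{Case 3: $y\ge1/2$ and $y/2\le d\le1/2+\eta$.}
Take $q=a<0.37$ and put $k=0.56y-0.34d$. The left-hand side of~\eqref{eq:star} is at least
\[
 \Lambda(d)=2u_0d+\int_{u_0}^\kappa\min\{u+g\xi,k\}\,\frac{du}u+a\min\{\kappa+g\xi,k\}.
\]
This function is concave in $d$, so it suffices to check the two endpoints.

At $d=y/2$ we have $\Lambda-H_a=M(a)$, with $M$ as in Case 2 and $x=0$. For $q\ge a$, equation~\eqref{eq:a} gives
\[
 M'(q)\le(c-\kappa)\eta-\kappa a\le(0.277-0.63w)\eta\le0.
\]
Case 2 found some $q\ge a$ with $M(q)\ge0$. Hence $M(a)\ge0$.

At $d=1/2+\eta$ we have $k=\kappa+g\xi=\kappa-g\eta$. So $\Lambda=\kappa+a(\kappa-g\eta)$ by~\eqref{eq:window}. Using $\kappa a\le w\eta$,
\[
 \Lambda-H_a=c\eta(1-\sigma_2+a)-g\eta a-\kappa(e^a-1-a)\ge\eta\,(0.309-0.5a)\ge0.
\]

\paragraph{Case 4: $y\ge1/2$ and $d\ge1/2+\eta$.}
Take $q=a<\sigma_1$. Here $y+d\ge3/2$, so $K\ge0.84-0.9d=\kappa+g\xi$. We discard the range $u<u_0e^a$ from $W$. By~\eqref{eq:const}, the left-hand side of~\eqref{eq:star} is then at least
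\[
 2u_0d+\int_{u_0e^a}^\kappa(u+g\xi)\,\frac{du}u+a(\kappa+g\xi)=u_0+\kappa-u_0e^a+\kappa a.
\]
Subtracting $H_a$ and using $a\le1.154\eta$ leaves
\[
 c\eta(1-\sigma_2+a)-u_0a-(\kappa+u_0)(e^a-1-a)\ge\eta\,(0.309+0.66a-0.269-0.42a)\ge0.\qedhere
\]
\end{proof}

\end{document}
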